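# Density Is the Only Obstacle to Explaining Kernel Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for explaining kernel $k$-means by decision trees either lose a factor that grows with $k$ and the dimension, or assume a mixture model. We show that neither is necessary if the tree has polynomially many leaves and may threshold one additional number, a kernel density estimate. For the Gaussian, Laplace and many other kernels, a tree with $k^{\tilde O(1/\varepsilon^2)}$ leaves then has price of explainability at most $1+\varepsilon$, for every dataset, dimension and bandwidth. The exponent is optimal up to logarithms for trees that assign points to the reference centers. Without the density, $\Omega(d)$ leaves can be necessary even for $k=2$. Spectral clustering divides by the density, and we prove that it needs no additional feature: an ordinary tree of dimension-free, nearly optimal size approximates its entire random walk. It follows that one tree and one density approximate every function in the unit ball of the kernel's Hilbert space.

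## 1 Introduction

A decision tree explains a clustering by reducing every assignment to a sequence of tests on individual features. Moshkovitz et al. (2020) measured the resulting loss by the *price of explainability*, the cost of the tree divided by the optimal cost. Their Iterative Mistake Minimization (IMM) algorithm has price $O(k^2)$ for $k$-means. Appendix A reviews the work that followed.

Fleissner, Vankadara and Ghoshdastidar (2024) extended this theory to kernel $k$-means and obtained price $O(dk^2)$ for the Gaussian kernel. They also found that $k$ leaves are often too few, and proposed greedy ways of adding more. They noted that a constant price can be meaningless, since every tree achieves one when the kernel is bounded and the optimal cost is linear in the sample size. This led them to two questions. On which datasets can a tree agree well with kernel $k$-means? And can interpretable feature maps explain other kernel methods?

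**Our contributions.** We answer both questions for trees whose size is independent of the sample size and the dimension.

Section 3 identifies an obstacle: kernel $k$-means can separate a dense core from a sparse periphery, and no small tree can do so. Section 4 shows that there is no other obstacle. Once the points are sorted into bands of similar density, an axis-aligned tree of size polynomial in $k$ reproduces the clustering at price $1+\varepsilon$. Section 5 treats spectral clustering and general kernel machines. Table 1 gives an overview.

**Table 1.** Number of leaves for the Gaussian and Laplace kernels. Here $e^{-L}$ is a lower bound on the density, and $\tilde O$ hides powers of $\log(1/\varepsilon)$.

| Goal | Extra feature | Sufficient | Necessary |
|---|---|---|---|
| Price below $13/12$, for $k=2$ | none | | $\Omega(d)$ (Thm. 1) |
| Price $1+\varepsilon$ | largest cluster density | $k^{\tilde O(1/\varepsilon^2)}$ (Thm. 2) | $k^{\Omega(1/\varepsilon)}$ (Thm. 4) |
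| Excess cost $\varepsilon n$ | density of the dataset | $k^{\tilde O(1/\varepsilon^2)}$ (Thm. 3) | $k^{\Omega(1/\varepsilon^2)}$ (Thm. 4) |
| Random walk within $\varepsilon$ | none | $e^{\tilde O(L^2/\varepsilon^2)}$ (Thm. 5) | $e^{\Omega(L^2/\varepsilon^2)}$ (Thm. 5) |

## 2 Background and preliminaries

Let $\mathcal X$ be a multiset of $n$ points in $\mathbb R^d$, with uniform distribution $\mu$. Throughout, $k\ge2$ and $0<\varepsilon\le 1/2$. Logarithms are natural, and implied constants are absolute.

**Kernel $k$-means.** Let $K(x,y)=\langle\psi(x),\psi(y)\rangle$ be a nonnegative kernel with $K(x,x)=1$. A reference clustering $C_1,\dots,C_k$ has means $c_1,\dots,c_k$ in the reproducing kernel Hilbert space (RKHS) $\mathcal H$. We write $U(x)$ for the label of $x$. The function
$$f_l(x)=\langle\psi(x),c_l\rangle=\frac1{|C_l|}\sum_{y\in C_l}K(x,y)$$
is the kernel density estimate of cluster $l$ (Girolami, 2002). The cost of the clustering is
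$$\mathrm{cost}=\sum_x\|\psi(x)-c_{U(x)}\|^2=\sum_x b(x),\qquad b(x)=1-f_{U(x)}(x).$$
The clustering is *stable* if every point belongs to a nearest center. Optimal clusterings are stable, as are all fixed points of the kernel $k$-means iteration.

**Decision trees.** Following Fleissner et al. (2024), an *interpretable tree* makes tests $x_i\in[\theta_1,\theta_2]$, which we call cuts. For a function $p$ on the data, a *$p$-augmented tree* may also test $p(x)\le\theta$. Leaves carry labels in $[k]$, and $T(x)$ is the label given to $x$. The *excess cost* of $T$ is
$$\mathrm{exc}(T)=\sum_x\Big(\|\psi(x)-c_{T(x)}\|^2-\|\psi(x)-c_{U(x)}\|^2\Big).$$
The $k$-clustering defined by $T$ costs at most $\mathrm{cost}+\mathrm{exc}(T)$. Its cost divided by the optimal cost is the price of $T$.

**Definition 1 (Interpretable distances and exponential kernels).** We call $D$ an *interpretable distance* on $\mathcal X$ if $D(x,y)=\|\phi(x)-\phi(y)\|^2$ for a map $\phi:\mathcal X\to\mathbb R^{d'}$ such that every set $\{\phi_j>t\}$ is one side of a cut. We then call $K=e^{-D}$ an *exponential kernel*.

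The Gaussian kernel is exponential, with linear features, and so is the Laplace kernel, with step functions. Their features are monotone, so all our upper bounds for these two kernels hold with one-sided cuts.

Further examples are $\exp(-\gamma\sum_i|x_i-y_i|^\beta)$ for $0<\beta<2$, and the product Cauchy kernel. In each coordinate their $D$ is a positive mixture of the functions $1-e^{-s(x_i-y_i)^2}$, which are squared $L^2$ distances between Gaussian bumps. On finite data, Carathéodory's theorem replaces the integrals by finite sums.

## 3 The density obstacle

**Theorem 1 (Small trees cannot see density).** *For the Gaussian and Laplace kernels and every $d\ge14$, there is a dataset in $\mathbb R^d$ on which every interpretable tree with at most $d/14$ leaves costs at least $13/12$ times the optimal $2$-clustering. This holds even if each leaf forms its own cluster.*

The dataset consists of $d$ copies of the origin and the $d$ unit vectors (Appendix E). A cut removes at most one unit vector from the origin, whereas a single density threshold removes them all. This suggests two candidates for an additional feature:
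$$p_s(x)=\frac1n\sum_{y\in\mathcal X}e^{-sD(x,y)},\qquad p_{\max}(x)=\max_{l\in[k]}f_l(x).$$
The first is computed without knowing the clustering. The second records how well $x$ fits into some cluster, and is invariant under relabeling the clusters.

## 4 Explaining kernel $k$-means with one density feature

The following is our main result.

**Theorem 2 (Price $1+\varepsilon$ with polynomially many leaves).** *For every dataset, every exponential kernel and every stable $k$-clustering, there is a $p_{\max}$-augmented tree $T$ with*
$$k^{O(\varepsilon^{-2}\log^4(1/\varepsilon))}\ \text{ leaves}\qquad\text{and}\qquad\mathrm{exc}(T)\le\varepsilon\cdot\mathrm{cost}.$$
*In particular, for an optimal reference clustering, $T$ has price at most $1+\varepsilon$.*

For an additive guarantee, the density of the dataset suffices, and the kernel need not be a product.

**Theorem 3 (A feature that does not depend on the clustering).** *Let $K=h(D)$ be a kernel, where $D$ is an interpretable distance and $h:[0,\infty)\to[0,1]$ is convex, nonincreasing and $1$-Lipschitz, with $h(0)=1$. Let $r_0\ge1$ satisfy $h(r_0)\le\varepsilon/14$, let $s>0$, and put $R=r_0+s^{-1}\log(14k/\varepsilon)$.*

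*For every $k$-clustering, one can compute in polynomial time a $p_s$-augmented tree with $\exp(O(sR^3\varepsilon^{-2}\log(1/\varepsilon)))$ leaves and $\mathrm{exc}(T)\le\varepsilon n$. For exponential kernels and $s=\log k$, the number of leaves is $k^{O(\varepsilon^{-2}\log^4(1/\varepsilon))}$.*

After rescaling $D$, this also covers radial kernels such as the rational quadratic kernel.

Both theorems give agreement with the partition itself. Define the margin of a point as the gap between its two smallest squared distances to centers. For a stable clustering, every term of $\mathrm{exc}(T)$ is nonnegative. Hence, **for every $\gamma>0$, the tree mislabels at most $\varepsilon n/\gamma$ points of margin at least $\gamma$.**

**The algorithm.** We train the tree to predict random neighbors of a point. In general, let $X\sim\nu$ be a random data point, and let $V$ be a finitely valued target with law $P_x$ given $X=x$. For a set $A$ of positive mass, let $I(A)=I(X;V\mid X\in A)$ be the conditional mutual information. For a side $S\subset A$ of a cut, put $q=\Pr[X\in S\mid X\in A]$ and $q_V=\Pr[X\in S\mid X\in A,V]$. Define the score
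$$g(A)=\max_{S:\ 0<q\le1/2}\ \frac1q\,\mathbb E\left[\frac{(q_V-q)^2}{q_V+\sqrt q}\ \middle|\ X\in A\right],$$
with $g(A)=0$ if no cut splits $A$.

> **Algorithm 1 (Neighbor prediction tree)**
>
> **Input:** distribution $\nu$, laws $P_x$, tolerance function $\tau$, number $\eta$.
>
> 1. Start with a single leaf.
> 2. While a leaf $A$ has $g(A)>\tau(I(A))$, split it by a cut attaining $g(A)$.
> 3. Mark leaves in decreasing order of mass until their total mass is at least $1-\eta$. Call these sets *cores*.
> 4. Delete all subtrees without a core, and bypass every node left with one child.
>
> **Output:** a tree in which every leaf contains one core.

The algorithm never computes a feature map. The map $\phi$ appears only in its analysis.

**Why it works.** If no cut has a high score, then $V$ explains only a small fraction of the variance of each feature $\phi_j$. The same fraction bounds the sum over all features, so the dimension does not appear (Appendix B). Now consider the identity
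$$D(x',y)-D(x,y)=\|\phi(x')\|^2-\|\phi(x)\|^2+2\langle\phi(x)-\phi(x'),\phi(y)\rangle. \tag{1}$$
When $y$ is part of the target, the tree controls the inner product on average. The remaining term does not depend on $y$, and one density value controls it (Appendix C). Theorem 2 also requires the few points outside the cores to be cheap. For this we first locate each point up to a constant multiple of its own distance scale (Appendix D).

**Theorem 4 (Lower bounds with density features).** *Let $\varepsilon\le1/128$ and $k\ge2$. For the Gaussian and Laplace kernels, each statement below holds on some dataset with a stable $k$-clustering, even if trees may test $p_{\max}$ and all $p_s$.*

1. *Every tree with $\mathrm{exc}(T)\le\varepsilon n$ has $k^{\Omega(1/\varepsilon^2)}$ leaves.*
2. *Every tree with price at most $1+\varepsilon$ has $k^{\Omega(1/\varepsilon)}$ leaves, even if each leaf forms its own cluster.*

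Since $\mathrm{cost}\le n$, the first part shows that the exponent of $k$ in both excess bounds is optimal up to logarithms. The proof is in Appendix E.

## 5 Spectral clustering and other kernel methods

Let $K$ be exponential and write $p=p_1$. Spectral clustering (Shi and Malik, 2000; Dhillon et al., 2004) is based on the random walk
$$P_x(y)=\frac{K(x,y)}{n\,p(x)},$$
whose stationary distribution is $\pi\propto p$. Dividing by $p$ removes the obstacle of Section 3. We compare distributions by the Hellinger distance, given by $d_H^2(P,Q)=\frac12\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$.

**Theorem 5 (Ordinary trees capture the random walk).** *Let $L\ge1$, and let $\nu$ be a distribution supported on $\{p\ge e^{-L}\}$. One can compute in polynomial time an interpretable tree with $\exp(O(L^2\varepsilon^{-2}\log(1/\varepsilon)))$ leaves such that*
$$\mathbb E\,d_H^2(P_X,P_{X'})\le\varepsilon^2,$$
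*where $X\sim\nu$, and $X'$ is drawn afresh from $\nu$ conditioned on the leaf of $X$.*

*Conversely, for $\varepsilon\le1/20$ there are Gaussian and Laplace instances on which every partition with this property, axis-aligned or not, has at least $\frac12\exp(\Omega(L^2/\varepsilon^2))$ parts.*

This tree is built without a reference clustering, so it serves all clusterings at once. Let $W(S,S')=\sum_{x\in S}\pi(x)P_x(S')$. The normalized association of a clustering is $\sum_lW(C_l,C_l)/\pi(C_l)$, where empty clusters contribute zero. Maximizing it is equivalent to minimizing the normalized cut.

**Corollary 1 (Spectral clustering).** *Suppose $p\ge e^{-L}$ on $\mathcal X$, and take $\nu=\pi$ in Theorem 5.*

1. *Every eigenvector $u$ of the walk with eigenvalue $\lambda>0$ is within $3\varepsilon\|u\|_{L^2(\pi)}/\lambda$ in $L^1(\pi)$ of a function that is constant on leaves.*
2. *For every clustering, some labeling of the leaves loses at most $3\varepsilon/\min_l\pi(C_l)$ in normalized association.*

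Fleissner et al. (2024) proved that the Gaussian kernel has no exact interpretable feature map. The next result shows that all of its features are nevertheless described approximately by one tree, up to a common scalar factor.

**Corollary 2 (One tree for all kernel machines).** *For every dataset and every exponential kernel, there is an interpretable tree with $\exp(O(\varepsilon^{-4}\log^3(1/\varepsilon)))$ leaves such that every $f\in\mathcal H$ satisfies*
$$\mathbb E_\mu|f-p\cdot G_f|\le\varepsilon\|f\|_{\mathcal H}$$
*for some $G_f$ that is constant on leaves and bounded by $40\varepsilon^{-3}\|f\|_{\mathcal H}$.*

The density $p$ itself lies in the unit ball of $\mathcal H$, so we obtain an exact criterion. On a family of datasets, **all unit-norm RKHS functions can be approximated by trees if and only if the density can.** Here approximation is in $L^1(\mu)$, with tree size depending only on the accuracy. Proofs for this section are in Appendix F.

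## 6 Conclusion and Discussion

With polynomially many leaves, density is the only part of kernel $k$-means that axis-aligned cuts can fail to express. Supplying it as a feature gives price $1+\varepsilon$, and normalizing by it makes the feature unnecessary.

**Limitations and open questions.** Our results are structural. The constants are large, and we make no empirical claims. The density depends on all coordinates, and in Theorem 2 it also depends on the reference clustering. Theorem 2 asserts existence only.

Two quantitative questions remain. For the price itself, as opposed to the excess cost, the optimal exponent of $k$ lies between $\Omega(1/\varepsilon)$ and $\tilde O(1/\varepsilon^2)$. Also, the exponent $L^2$ is necessary for approximating the random walk, but we do not know whether it is necessary for the normalized cut alone.

## A Related work on explainable clustering

For linear $k$-means and $k$ leaves, Gamlath et al. (2021) proved a lower bound of $\Omega(k)$ on the price. Esfandiari et al. (2022) and Gupta et al. (2023) proved upper bounds of $O(k\log k)$ and $O(k\log\log k)$. Frost et al. (2020) introduced larger trees labeled by the reference centers, and our excess cost is their surrogate cost minus the reference cost. Makarychev and Shan (2022) obtained a polylogarithmic price with $(1+\delta)k$ leaves.

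The closest work on kernels, besides Fleissner et al. (2024), is Fleissner et al. (2026). Their bound applies to mixture models and depends on an axis-aligned separation that can deteriorate with $d$. They suggest ball-shaped cuts around prototypes as a remedy. Argov and Wagner (2025) build trees from a Cheeger inequality for single coordinate cuts, and Ohl et al. (2024) optimize the kernel objective greedily. None of these works gives a $1+\varepsilon$ guarantee on arbitrary data with size independent of $n$ and $d$.

Marin et al. (2017) proved that kernel $k$-means tends to isolate density modes, and Theorem 1 is an instance of that bias. El Karoui (2010) and Landa et al. (2021) showed that high-dimensional noise rescales the rows and columns of a Gaussian kernel matrix. Corollary 2 finds a similar structure without a noise model.

Our proofs adapt several known ideas. The score $g$ is modeled on the gain ratio of Quinlan (1993). Bounding tree size through local progress follows Kearns and Mansour (1999), and using mutual information as a budget for conditioning is familiar from correlation rounding (Raghavendra and Tan, 2012). Appendix D uses the cut distribution of Makarychev and Shan (2021), the selection rule of Lepski (1990), and the median trick of Nemirovski and Yudin (1983).

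## B Analysis of Algorithm 1

**Lemma 1 (A low score controls all features).** *Condition on $X\in A$ and suppose $g(A)\le g$. Let $\bar\phi=\mathbb E\phi(X)$ and $\sigma_X^2=\mathbb E\|\phi(X)-\bar\phi\|^2$. Every vector $\omega$ determined by $V$ satisfies*
$$\mathbb E\langle\phi(X)-\bar\phi,\omega\rangle\le20\sqrt g\,\sigma_X\,(\mathbb E\|\omega\|^2)^{1/2}. \tag{2}$$
*Moreover, let $Z$ be a data point determined by $V$, let $X'$ be a copy of $X$ independent of $(X,V)$, and put $J=\mathbb E[D(X',Z)-D(X,Z)]$. Then*
$$\sigma_X^2\le\mathbb ED(X,Z)+J,\qquad J\le20\sqrt g\,\big(\mathbb ED(X,Z)+J\big). \tag{3}$$

*Proof.* Let $F$ be $\phi_j(X)$ minus a median, so that $\sigma^2:=\mathbb EF^2\le2\operatorname{Var}F$. For $t>0$ put $q_t=\Pr[F>t]\le1/2$, $r_t=\Pr[F>t\mid V]$ and $\delta_t=r_t-q_t$. Then
$$\mathbb E[F_+\mid V]-\mathbb EF_+=\int_0^\infty\delta_t\,dt,\qquad\mathbb E\frac{\delta_t^2}{r_t+\sqrt{q_t}}\le gq_t\quad\text{whenever }q_t>0.$$
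Split $\delta_t=\delta_t'+\delta_t''$, where $\delta'_t=\delta_t\mathbf 1\{r_t>\sqrt{q_t}\}$.

If $r_t>\sqrt{q_t}$, then $\delta_t\ge r_t/4$ and the denominator is at most $2r_t$. Hence $\mathbb E\delta_t'\le8gq_t$. Since $0\le\delta'_t\le1$,
$$\mathbb E\Big(\int\delta'_t\,dt\Big)^2\le2\int t\,\mathbb E\delta_t'\,dt\le16g\int tq_t\,dt\le8g\sigma^2.$$
Otherwise the denominator is at most $2\sqrt{q_t}$, so $\|\delta_t''\|_2\le\sqrt{2g}\,q_t^{3/4}$. As $q_t\le\min(1,\sigma^2/t^2)$, Minkowski's inequality gives $\|\int\delta''_t\,dt\|_2\le3\sqrt{2g}\,\sigma$.

Adding these bounds and the corresponding ones for $F_-$ gives
$$\operatorname{Var}\mathbb E[F\mid V]\le200g\sigma^2\le400g\operatorname{Var}F.$$
Summing over $j$ and applying Cauchy–Schwarz proves (2).

Define $\sigma_Z$ like $\sigma_X$. By independence, $\sigma_X^2+\sigma_Z^2\le\mathbb ED(X',Z)=\mathbb ED(X,Z)+J$. By (1) and (2),
$$J=2\,\mathbb E\langle\phi(X)-\bar\phi,\phi(Z)-\mathbb E\phi(Z)\rangle\le40\sqrt g\,\sigma_X\sigma_Z\le20\sqrt g\,(\sigma_X^2+\sigma_Z^2).$$
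This proves (3). ∎

**Lemma 2 (Number of leaves).** *Suppose $P_x\le e^MQ$ for all $x$ in the support of $\nu$, where $Q$ is a distribution and $M\ge1$. Let $\tau:[0,M]\to(0,1]$ be continuous and nondecreasing, let $0<\eta\le1/2$, and put $\Gamma=16\int_0^Mdu/\tau(u)$. Then Algorithm 1 returns at most*
$$\exp\Big(O\Big(\log\tfrac1\eta\cdot\big(\Gamma+\log\tfrac1{\tau(0)\eta}\big)\Big)\Big)$$
*leaves. Every core $A$ satisfies $g(A)\le\tau(I(A))$.*

*Proof.* We have $I(A)\le\mathbb E[\mathrm{KL}(P_X\|Q)\mid X\in A]\le M$, so the algorithm is well defined. The last claim is the stopping rule. To count cores, consider the tree after step 2 of the algorithm.

*Each cut gains information.* For $q\le1/2$, the binary relative entropy satisfies
$$\mathrm{kl}(r\|q)\ge\frac18\log\frac1q\cdot\frac{(r-q)^2}{r+\sqrt q}.$$
For $r\le eq^{3/4}$, this follows from $\mathrm{kl}(r\|q)\ge(r-q)^2/(2\max(r,q))$ and $\log(1/q)\le(4/e)q^{-1/4}$. For larger $r$, it follows from $\mathrm{kl}(r\|q)\ge r\log(r/q)-r\ge\frac r4\log\frac1q$. The binary entropy satisfies $H(q)\le2q\log(1/q)$. Hence the cut chosen at $A$ has
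$$I(\mathbf 1_S(X);V\mid X\in A)=\mathbb E\,\mathrm{kl}(q_V\|q)\ge\tau(I(A))\,H(q)/16.$$

*The leaf has small entropy.* The function $\Phi(t)=16\int_0^tdu/\tau(u)$ is concave. By the chain rule, the information just bounded equals $I(A)-qI(S)-(1-q)I(A\setminus S)$. The tangent to $\Phi$ at $I(A)$ therefore gives
$$\Phi(I(A))\ge H(q)+q\Phi(I(S))+(1-q)\Phi(I(A\setminus S)).$$
By induction, given that $X$ reaches any node $A$, its leaf has entropy at most $\Phi(I(A))\le\Gamma$.

*Abrupt steps are rare.* Put $q_0=(\tau(0)\eta/6)^4e^{-2M}$. Call a step from $A$ to a child $S$ *abrupt* if $\nu(S)<q_0\nu(A)$. Let $P_A$ be the law of $V$ given $X\in A$.

Along the path of $X$, the ratio $Q(V)/P_A(V)$ is a nonnegative supermartingale whose initial mean is at most one. Indeed, given $V=v$ and the current node $A$, the child $S$ has probability $\nu(S)P_S(v)/(\nu(A)P_A(v))$. The maximum $N^*$ of this ratio thus satisfies $\Pr[N^*\ge z]\le1/z$, so $\mathbb E\sqrt{N^*}\le2$.

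In an abrupt step, $S$ is the lighter side, and $q_V=qP_S(V)/P_A(V)\le qe^MN^*$. Using $(q_V-q)^2\le q_V^2+q^2$ and $\min(1,z)\le\sqrt z$, we get
$$\tau(0)\le g(A)\le\mathbb E\big[\min(1,q_V/\sqrt q)\mid X\in S\big]+\sqrt q\le q_0^{1/4}\Big(e^{M/2}\,\mathbb E[\sqrt{N^*}\mid X\in S]+1\Big).$$
Multiply by $\nu(S)$ and sum over the disjoint nodes $S$ reached by a first abrupt step. The probability of an abrupt step is then at most $3q_0^{1/4}e^{M/2}/\tau(0)=\eta/2$.

*Most leaves are heavy.* Let $A_0$ be the root. Let $A_{i+1}$ be the first node on the path of $X$ with mass below $e^{-2\Gamma}\nu(A_i)$, if there is one. By the entropy bound and Markov's inequality, $A_{i+1}$ exists with probability at most $1/2$ given $A_i$.

Take $m=\lceil\log_2(2/\eta)\rceil$. With probability at least $1-\eta$, no step is abrupt and $A_m$ does not exist. In that case the leaf of $X$ has mass at least $(q_0e^{-2\Gamma})^m$. So there are at most $(e^{2\Gamma}/q_0)^m$ cores. Since $M\le\Gamma$, the bound follows. ∎

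## C Bands of similar density, and proof of Theorem 3

Let $K=h(D)$ be as in Theorem 3. To treat both densities together, let $\mathcal Q$ be a family of at most $k$ distributions on $\mathcal X$, and define
$$\rho(x)=-\frac1s\log\max_{Q\in\mathcal Q}\mathbb E_{y\sim Q}\,e^{-sD(x,y)}\ \ge0.$$
For $\mathcal Q=\{\mu\}$ we have $\rho=-s^{-1}\log p_s$. For an exponential kernel, $s=1$ and the uniform distributions on the clusters, we have $\rho=-\log p_{\max}$.

Given $X=x$, generate the target $V=(Y,\xi,Z)$ as follows.

- Draw $Y$ uniformly from $C_{U(x)}$.
- Draw a bit $\xi$ with mean $|h'(D(x,Y))|$, where $h'$ is the right derivative.
- Independently, draw $Z=z$ with probability $Q_x(z)e^{s\rho(x)-sD(x,z)}$, where $Q_x\in\mathcal Q$ attains the maximum.

On $\{\rho\le R\}$, Lemma 2 applies with $M=\log(2k^2)+sR$. The dominating distribution independently draws a uniform point of a uniform cluster, a fair bit, and a point from the average of $\mathcal Q$.

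Put $w(x)=\mathbb E[\xi\mid X=x]\in[0,1]$. For exponential kernels, $1-w=b$.

We will also use the following averaging argument. Let $X,X'$ be independent and uniform on a set $A$, and give all of $A$ the random label $U(X)$. The expected excess per point is
$$\mathbb E\big[\|\psi(X')-c_{U(X)}\|^2-\|\psi(X)-c_{U(X)}\|^2\big]=2\,\mathbb E\big[f_{U(X)}(X)-f_{U(X)}(X')\big]. \tag{4}$$
Some label occurring in $A$ does at least this well.

**Lemma 3 (One label suffices on a core).** *Let $X$ be uniform on $A$. Suppose that $g(A)\le g\le1/1600$ and that $\rho$ varies by at most $\alpha$ on $A$. Then some label occurring in $A$ has excess per point at most*
$$2\alpha\,\mathbb E[1-w(X)]+240\sqrt g\ \mathbb E[\rho(X)+b(X)].$$

*Proof.* Write $\bar\rho=\mathbb E\rho(X)$ and $\bar b=\mathbb Eb(X)$. Given $X=x$, the relative entropy of the law of $Z$ with respect to $Q_x$ is $s(\rho(x)-\mathbb ED(x,Z))\ge0$. Hence $\mathbb ED(X,Z)\le\bar\rho$, and (3) gives
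$$J\le40\sqrt g\,\bar\rho,\qquad\sigma_X^2\le2\bar\rho.$$

Put $\Delta(x,x')=\mathbb E[D(x',Z)-D(x,Z)\mid X=x]$. By Jensen's inequality,
$$e^{-s\rho(x')}\ge\mathbb E_{y\sim Q_x}e^{-sD(x',y)}\ge e^{-s\rho(x)-s\Delta(x,x')}.$$
Thus $\Delta\ge-\alpha$ on $A\times A$.

Convexity of $h$, followed by (1) applied to both $Y$ and $Z$, shows that half of (4) is at most
$$\mathbb E\big[\xi\,(D(X',Y)-D(X,Y))\big]=\mathbb E[w(X)\Delta(X,X')]+2\,\mathbb E\big\langle\phi(X)-\bar\phi,\ \xi(\phi(Y)-\phi(Z))\big\rangle.$$
The first term equals $J-\mathbb E[(1-w)\Delta]$, which is at most $J+\alpha\mathbb E[1-w]$.

For the second term, convexity gives $t|h'(t)|\le1-h(t)$, so $\mathbb E[\xi D(X,Y)]\le\bar b$. Hence $\mathbb E[\xi D(Y,Z)]\le2\bar b+2\bar\rho$. By (2), the second term is at most $80\sqrt g\,(\bar\rho+\bar b)$. Adding the two bounds proves the lemma. ∎

**Proof of Theorem 3.** Let $\alpha=\varepsilon/14$ and $\mathcal Q=\{\mu\}$. Use thresholds on $p_s$ to form the sparse band $\{\rho>R\}$ and at most $\lceil R/\alpha\rceil$ dense bands, on each of which $\rho$ varies by at most $\alpha$.

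A point $x$ in the sparse band has fewer than $ne^{s(r_0-R)}=\alpha n/k$ points $y$ with $D(x,y)\le r_0$. Hence $f_{U(x)}(x)\le\alpha+\alpha n/(k|C_{U(x)}|)$. These bounds sum to at most $2\alpha n$. By (4), a single label for this band has excess at most $4\alpha n$.

In each dense band, run Algorithm 1 with the uniform distribution, $\eta=\alpha$, and the constant tolerance $\tau=(\alpha/(40(R+1)))^2$. Label each leaf by applying Lemma 3 to its core. The cores contribute at most $8\alpha n$. At most $\alpha n$ other points remain, and each contributes at most $2$. The total excess is at most $14\alpha n=\varepsilon n$.

Since $M\le3sR$, we have $\Gamma=O(sR^3/\alpha^2)$, and Lemma 2 gives the size bound. The running time is polynomial because $V$ has at most $2n^2$ values, there are $O(dn^2)$ distinct cuts, and fewer than $n$ splits occur. ∎

## D Proof of Theorem 2

### D.1 Locating points up to a constant factor

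Fix prototypes $z_1,\dots,z_k\in\mathbb R^{d'}$. For a tree whose leaves are labeled by prototypes, let $\hat z(x)$ be the prototype given to $x$, and put $\operatorname{err}(x)=\|\hat z(x)-z_{U(x)}\|$.

**Lemma 4 (A coarse tree).** *Let $X$ be a random data point with $\|\phi(X)-z_{U(X)}\|\le1$. There is an interpretable tree with at most $k^4+1$ leaves and $\mathbb E\operatorname{err}(X)^{1/8}=O(1)$.*

*Proof.* Write $U=U(X)$, and discard labels of probability zero. Call $l$ *active* at a node $A$ if $\Pr[X\in A\mid U=l]\ge1/k$. Let $E_A$ be the event that $X\in A$ and $U$ is active at $A$.

A node without active labels is a leaf. At any other node, let $m_A$ be a coordinatewise median of $z_U$ given $E_A$, and put $v_A=\mathbb E[\|z_U-m_A\|^2\mid E_A]$. The node is a leaf if $v_A\le2^{20}$, and is otherwise split as follows.

*Choosing the cut.* Condition on $E_A$ and translate so that $m_A=0$. Consider the sets $\{\phi_j>t\}$ for $t>0$ and $\{\phi_j<t\}$ for $t<0$, with measure $2|t|\,dt$ for each $j$. Those containing a vector $z$ have total measure $\|z\|^2$. Those separating $u$ from $z$ have total measure
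$$\sum_j\big|u_j|u_j|-z_j|z_j|\big|\le\|u-z\|\,(2\|z\|+\|u-z\|).$$
By averaging, some such set $S$ satisfies
$$q:=\Pr[z_U\in S]\in(0,\tfrac12],\qquad\zeta:=\Pr[S\text{ separates }\phi(X)\text{ from }z_U]\le3q/\sqrt{v_A}.$$
The bounds $t\log(1/t)\le H(t)\le2t\log(1/t)$ on $(0,\frac12]$ imply $H(\delta q)\le5\sqrt\delta\,H(q)$ for $\delta\le1$. So $H(\zeta)\le9v_A^{-1/4}H(q)\le H(q)/2$.

Let $\chi$ be the outcome of the cut on $X$. Then $H(\chi\mid U)\le H(\zeta)$ and $I(\chi;U)\ge H(q)-H(\zeta)$. Therefore
$$H(\chi\mid U,E_A)\le18\,v_A^{-1/4}\,I(\chi;U\mid E_A). \tag{5}$$

*Size.* Since $\zeta\le q/2\le(1-q)/2$, each side of the cut receives at least half of the mass in $A$ of some active label. Thus along every edge, some label active at the parent loses at least half its mass. On a given path, this happens at most $1+\log_2k\le k$ times per label, so the depth is at most $k^2$. At each depth, at most $k^2$ nodes have an active label. This gives the bound on the leaves.

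*Labels rarely become inactive at large scales.* By the chain rule and concavity of entropy, $\Pr[E_A]H(U\mid E_A)$ exceeds the sum of the same quantities at the children by at least $\Pr[E_A]I(\chi;U\mid E_A)$. Hence
$$\sum_A\Pr[E_A]\,I(\chi;U\mid E_A)\le\log k. \tag{6}$$

For $j\ge20$, let $A_j$ be the first node on the path of $X$ that has an active label and satisfies $v_A\le2^j$. Say that scale $j$ *fails* if $A_j$ does not exist or $U$ is inactive there. In that case $U$ becomes inactive along the path, and all earlier nodes have $v_A>2^j$. The sum of $-\log\Pr[X\in\text{child}\mid X\in A,U]$ over these earlier nodes then exceeds $\log k$.

By (5) and (6), the same sum over all nodes on the path with $U$ active and $v_A>2^j$ has expectation at most $18\cdot2^{-j/4}\log k$. So scale $j$ fails with probability at most $18\cdot2^{-j/4}$. By Markov's inequality, the probability that it does not fail but $\|z_U-m_{A_j}\|>2^j$ is at most $2^{-j}$.

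*Labeling the leaves.* Call a prototype $z$ *$j$-consistent* with a leaf if, for all $i\ge j$, the node $A_i$ exists on its path and $\|z-m_{A_i}\|\le2^i$. Every prototype is $j$-consistent for large $j$. Label the leaf by a prototype that is $j$-consistent for the smallest possible $j\ge20$.

Whenever $z_U$ is $j$-consistent, so is $\hat z(X)$, and then $\operatorname{err}(X)\le2^{j+1}$. Hence
$$\Pr[\operatorname{err}(X)>2^{j+1}]\le\sum_{i\ge j}19\cdot2^{-i/4}=O(2^{-j/4}),$$
which implies the moment bound. ∎

**Lemma 5 (Boosting the moment).** *Let $r$ be a positive function on a set of data points. Suppose that for every distribution on this set, some tree with at most $N$ leaves has $\mathbb E(\operatorname{err}(X)/r(X))^{1/8}\le\gamma^{1/8}$. Then there is a random tree with at most $N^{79}$ leaves such that $\mathbb E\operatorname{err}(x)^4=O(\gamma^4r(x)^4)$ for every $x$ in the set.*

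*Proof.* There are finitely many labelings of the data. By the minimax theorem, some random tree satisfies the assumed bound at every fixed $x$. For this tree, $\Pr[\operatorname{err}(x)>\lambda\gamma r(x)]\le\lambda^{-1/8}$.

Run $79$ independent copies in sequence. Among their answers, output one that is the center of a smallest ball containing $40$ answers. If $40$ answers are within $t$ of $z_{U(x)}$, this ball has radius at most $2t$ and contains one of them, so the output is within $3t$. Thus the new tree has $\Pr[\operatorname{err}(x)>3\lambda\gamma r(x)]\le2^{79}\lambda^{-5}$, which bounds the fourth moment. ∎

### D.2 Localizing the kernel centers

We use the following guarantee for IMM (Moshkovitz et al., 2020). For any weighted points and $k$ centers in Euclidean space, there is a threshold tree with at most $k$ leaves, labeled by the centers, whose weighted sum of squared distances is $O(k^2)$ times that of the nearest-center assignment. Weights are handled by duplicating points and taking limits. By Definition 1, thresholds on $\phi$ are cuts.

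If $\mathrm{cost}=0$, then $\phi$ is constant on each cluster, and IMM already proves Theorem 2. From now on, $K$ is exponential, the clustering is stable, and $\mathrm{cost}>0$. Put $a=1-p_{\max}$. Since $\|c_l\|\le1$,
$$\|\psi(x)-c_{U(x)}\|^2\le2a(x),\qquad a(x)\le b(x). \tag{7}$$

**Lemma 6 (Localization).** *For $0<\alpha\le1/2$ there is a $p_{\max}$-augmented tree with $(k/\alpha)^{O(1)}$ leaves, a number $t_B\ge0$ for each leaf $B$, and a number $e(x)\in\{0\}\cup(t_B,\infty)$ for each $x\in B$, such that*
$$\|c_{U(x)}-c_{U(x')}\|\le5\max\{t_B,e(x),e(x')\}\quad\text{for all }x,x'\in B,$$
$$\sum_B|B|\,t_B^2=O(\alpha^{-2})\,\mathrm{cost},\qquad\sum_xe(x)^2=O(\alpha^2)\,\mathrm{cost}.$$

*Proof.* The points with $a>1/8$ form one leaf, with $t_B=1$ and $e=0$. By (7), there are at most $8\,\mathrm{cost}$ of them.

For the other points, put $r(x)^2=8a(x)+\mathrm{cost}/n$, so that $\sum_xr(x)^2\le9\,\mathrm{cost}$. Let $y_l$ be a data point minimizing $\beta_l=\|\psi(y_l)-c_l\|$, and let $z_l=\phi(y_l)$. By (7), $\beta_{U(x)}\le\sqrt{2a(x)}\le r(x)$ and
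$$2\big(1-e^{-D(x,y_{U(x)})}\big)=\|\psi(x)-\psi(y_{U(x)})\|^2\le8a(x)\le1.$$
Hence $\|\phi(x)-z_{U(x)}\|^2\le8a(x)\le r(x)^2$.

Call the positive numbers among the $\beta_l$ and $\|z_l-z_j\|$ *critical*. There are at most $k^2$ of them. Put $\Lambda=k^2/\alpha$, and call the interval $(2^{i-1},2^i]$ critical if $[2^{i-1},\Lambda2^i]$ contains a critical number. Each critical interval defines a band of values of $r$, and so does each maximal run of noncritical intervals. These $O(k^2\log\Lambda)$ bands are separated by thresholds on $p_{\max}$. In each band we choose a number $t$ and a random tree with $k^{O(1)}$ leaves. We then set $t_B=t$ and $e=\operatorname{err}\cdot\mathbf 1\{\operatorname{err}>t\}$.

In a critical band $(2^{i-1},2^i]$, take $t=2^i/\alpha$. After rescaling, Lemma 4 lets us apply Lemma 5 with $\gamma=O(1)$. Thus $\mathbb Ee(x)^2\le\mathbb E\operatorname{err}(x)^4/t^2=O(\alpha^2r(x)^2)$.

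In a noncritical band, let $t$ be the largest critical number below the band, or zero if there is none. For $x$ in the band, every critical number is at most $t$ or exceeds $\Lambda r(x)$. Given a distribution $\nu$, IMM with weights $\nu(x)/r(x)^2$ achieves $\mathbb E_\nu(\operatorname{err}/r)^2=O(k^2)$. So Lemma 5 applies with $\gamma=O(k)$. A positive error is a critical number, so
$$\mathbb Ee(x)^2\le\mathbb E\operatorname{err}(x)^4/(\Lambda r(x))^2=O(\alpha^2r(x)^2).$$

Fix outcomes of the random trees for which $\sum_xe(x)^2$ is at most its expectation. In both kinds of band, $\beta_{U(x)}\le t\le2r(x)/\alpha$. This proves the bounds on the two sums. Finally, $\|\psi(y_l)-\psi(y_j)\|\le\sqrt2\|z_l-z_j\|$, so two points in the same leaf satisfy
$$\|c_{U(x)}-c_{U(x')}\|\le2t+\sqrt2\,(\operatorname{err}(x)+\operatorname{err}(x'))\le5\max\{t,e(x),e(x')\}.\qquad∎$$

### D.3 Completing the proof

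Let $\alpha$ be a sufficiently small constant multiple of $\varepsilon$. Put $R=\log(1/\alpha)$ and $\rho=-\log p_{\max}$, and use the corresponding target from Appendix C. Start from the tree of Lemma 6, and call $x$ *regular* if $e(x)=0$. Split each leaf $B$ into the sparse band $\{\rho>R\}$ and dense bands of width at most $\alpha$. There are three cases.

- **A dense band with regular points.** Run Algorithm 1 on the uniform distribution over these points, with $\eta=\alpha^4$ and $\tau=(\alpha/(40(R+2)))^2$. Here $a=1-e^{-\rho}\ge\rho/(1+R)$, so $\rho+b\le(R+2)b$. Also $1-w=b$. By Lemma 3, each core $A$ has a label with excess at most $8\alpha\sum_{x\in A}b(x)$. Give that label to its leaf.
- **A sparse band with regular points.** Treat these points as a single core $A$. They satisfy $f_{U(x)}(x)\le\alpha\le2\alpha b(x)$. By (4), some label occurring in $A$ has excess at most $4\alpha\sum_{x\in A}b(x)$. Give that label to the band.
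- **A band without regular points.** Use the label of a point of $B$ that minimizes $e$.

The cores contribute at most $8\alpha\,\mathrm{cost}$ in total.

In every case, the chosen label belongs to a point of $B$ that minimizes $e$. Hence $\|c_{T(x)}-c_{U(x)}\|\le5\max\{t_B,e(x)\}$ for all $x\in B$. By Young's inequality, the excess of $x$ is at most
$$\alpha\|\psi(x)-c_{U(x)}\|^2+\frac{50}\alpha\max\{t_B,e(x)\}^2.$$
At most $\alpha^4|B|$ regular points of $B$ lie outside cores. Therefore
$$\mathrm{exc}(T)\le9\alpha\,\mathrm{cost}+\frac{50}\alpha\Big(\alpha^4\sum_B|B|t_B^2+\sum_xe(x)^2\Big)=O(\alpha)\,\mathrm{cost}\le\varepsilon\,\mathrm{cost}.$$

Each run of Algorithm 1 has $M=\log(2k^2)+R$ and $\Gamma=O(MR^2/\alpha^2)$. By Lemma 2, it produces $k^{O(\alpha^{-2}\log^4(1/\alpha))}$ leaves. There are $(k/\alpha)^{O(1)}$ bands in all, which proves the size bound. ∎

## E Lower bounds (Theorems 1 and 4)

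All datasets in this section lie in $\{0,1\}^d$, where the Gaussian and Laplace kernels coincide. Other bandwidths are obtained by rescaling the data.

**Proof of Theorem 1.** Take $K=2^{-\|x-y\|_1}$, with $d$ copies of the origin and the $d$ unit vectors. The squared RKHS distance is $1$ between the origin and a unit vector, and $3/2$ between two unit vectors. Separating the origin from the unit vectors costs $\frac34(d-1)$.

In a tree with $N\le d/14$ leaves, the leaf of the origin contains $m\ge d-N+1$ unit vectors. This leaf alone costs
$$\frac{dm+\frac34m(m-1)}{d+m}\ge\frac78(m-1)\ge\frac{13}{16}\,d.\qquad∎$$

**Proof of Theorem 4.** Fix a rational $\theta\in(0,1/2]$, and let $m\to\infty$ through values for which $(1+\theta)m/2$ is an integer. Take $d=m2^k$ coordinates, in blocks of size $m$ indexed by $\sigma\in\{0,1\}^k$. Let $K=\exp(-\|x-y\|_1/d)$.

Let $v_l$ equal $\sigma_l$ on block $\sigma$. Let $W_l$ consist of the points that agree with $v_l$ in exactly $(1+\theta)m/2$ coordinates of every block. For $x\in W_j$ and uniform $y\in W_l$,
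$$\frac{\|x-v_l\|_1}d=\frac{1-\theta\mathbf 1\{j=l\}}2,\qquad\frac{\|x-y\|_1}d\to\frac{1-\theta^2\mathbf 1\{j=l\}}2\quad\text{in probability}. \tag{8}$$

For part 1, let $C_l$ consist of $W_l$ and $|W_l|$ copies of $v_l$. For part 2, let $C_l=W_l$. In both cases, the coordinate permutations that permute the clusters act transitively on $W=\bigcup_lW_l$. So all density features are constant on $W$, and all centers have equal norm. By (8), both clusterings are stable for large $m$.

*Small trees cannot recover the label.* Let $X$ be uniform on $W$, and consider trees with at most $N$ leaves, for fixed $N$. A path reads fewer than $N$ bits. Uniformly over these trees, the joint law of $U(X)$ and the leaf is therefore within $o(1)$ in total variation of its law in a model where each bit agrees with $v_U$ independently with probability $(1+\theta)/2$.

In that model, each newly read bit has conditional entropy at least $H(1/4)>1/2$. It carries at most $\mathrm{kl}(\frac{1+\theta}2\|\frac12)\le\theta^2$ information about $U$. Hence
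$$I(U;\text{leaf})\le2\theta^2H(\text{leaf})\le2\theta^2\log N.$$
By Fano's inequality, guessing $U$ with probability $2/3$ requires information at least $\mathrm{kl}(\frac23\|\frac1k)=\Omega(\log k)$. So there is an absolute $c>0$ such that, for large $m$, no tree with at most $k^{c/\theta^2}$ leaves labels more than $3/4$ of $W$ correctly. Fix a tree of this size.

*Part 1.* By (8), every point of $W$ has margin at least $e^{-1/2}(e^{\theta/2}-1)-o(1)\ge\theta/4$. At least $n/8$ of these points are mislabeled, so $\mathrm{exc}(T)\ge\theta n/32$. Choose $32\varepsilon<\theta<64\varepsilon$.

*Part 2.* By (8), $K$ is within $o(1)$ in $L^2(\mu\otimes\mu)$ of
$$K_0(x,y)=e^{-1/2}\big(1+(e^{\theta^2/2}-1)\mathbf 1\{U(x)=U(y)\}\big).$$
The cost per point of a partition is $1-\sum_B\mathbb E[K\mathbf 1_{B\times B}]/\mu(B)$. By Cauchy–Schwarz, replacing $K$ with $K_0$ changes each term by $o(1)$. For the leaves of our tree,
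$$\sum_B\mu(B)\sum_l\Pr[U=l\mid B]^2\le\sum_B\mu(B)\max_l\Pr[U=l\mid B]\le\frac34.$$
For the reference clustering the left side equals $1$. So the tree exceeds the reference cost by at least $(e^{-1/2}\theta^2/8-o(1))n\ge\theta^2n/16$. Since $\mathrm{cost}\le n$, choosing $16\varepsilon<\theta^2<32\varepsilon$ completes the proof. ∎

## F Proofs from Section 5

**Proof of Theorem 5.** Put $\delta=\varepsilon^2/4$. Run Algorithm 1 with target $V=Z\sim P_X$, with $\eta=\delta/2$, and with $\tau(u)=((u+\delta)/(100L))^2$. Since $P_x\le e^L\mu$, Lemma 2 applies with $M=L$ and $\Gamma=O(L^2/\delta)$. This gives the size bound. The running time is polynomial as in Theorem 3.

Condition on a core $A$, and let $X,X'$ be independent. The terms $\log p(X)$ and $\log p(X')$ cancel in expectation, so
$$\mathbb E\,\mathrm{KL}(P_X\|P_{X'})=\mathbb E[D(X',Z)-D(X,Z)]=J.$$
Convexity of relative entropy gives $I(A)\le J$, and we also have $I(A)\le L$. From $\mathrm{KL}(P_x\|\mu)\ge0$ we get $\mathbb ED(X,Z)\le L$. Now (3) yields
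$$J\le\frac{I(A)+\delta}{5L}(L+J)\le\frac{J+\delta}5+\frac{2J}5,$$
so $J\le\delta/2$.

Since $d_H^2\le\mathrm{KL}$, each core contains a point $x_A$ with $\mathbb E[d_H^2(P_X,P_{x_A})\mid X\in A]\le\delta/2$. Let $x_A$ represent the whole leaf. The mass outside the cores is at most $\delta/2$, so the mean squared Hellinger distance to the representative is at most $\delta$. The triangle inequality gives the bound $4\delta=\varepsilon^2$ for pairs.

For the lower bound, take the uniform distribution on $\{0,1\}^d$, with $d=\lfloor L^2/(100\varepsilon^2)\rfloor$. Put $\beta=L/d\le1/3$ and $K=(\frac{1-\beta}{1+\beta})^{\|x-y\|_1}$. Then $p=(1+\beta)^{-d}\ge e^{-L}$. If $\|x-x'\|_1\ge d/4$, then
$$d_H^2(P_x,P_{x'})=1-(1-\beta^2)^{\|x-x'\|_1/2}\ge1-e^{-d\beta^2/8}\ge12\varepsilon^2.$$
A Hamming ball of radius $d/4$ has mass at most $e^{-d/8}$. For a partition into $N$ parts, it follows that $\Pr[\|X-X'\|_1<d/4]\le Ne^{-d/8}$. Error at most $\varepsilon^2$ therefore requires $N\ge\frac12e^{d/8}$. ∎

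For the corollaries, write $P_xu=\sum_yP_x(y)u(y)$. Factoring $P-Q=(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)$ and applying Cauchy–Schwarz shows that the pair $X,X'$ of Theorem 5 satisfies
$$\mathbb E\,\mathrm{TV}(P_X,P_{X'})\le\sqrt2\,\varepsilon,\qquad\mathbb E|P_Xu-P_{X'}u|\le3\varepsilon\,\big(\mathbb EP_X(u^2)\big)^{1/2}. \tag{9}$$

**Proof of Corollary 1.** For part 1, we have $P_xu=\lambda u(x)$ and $\mathbb EP_X(u^2)=\mathbb E_\pi u^2$. By (9) and Jensen's inequality, the leafwise average of $u$ has the stated error.

For part 2, give each leaf the label of a $\pi$-random point in it, and let $S_l$ be the resulting clusters. The bilinear form defined by $W$ is positive semidefinite, so
$$\frac{W(S_l,S_l)}{\pi(S_l)}\ge\frac{2W(S_l,C_l)}{\pi(C_l)}-\frac{\pi(S_l)W(C_l,C_l)}{\pi(C_l)^2}.$$
Here $\mathbb E\pi(S_l)=\pi(C_l)$ and $\mathbb EW(S_l,C_l)=\mathbb E[\mathbf 1\{X\in C_l\}P_{X'}(C_l)]$. Summing over $l$, the expected loss is at most
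$$2\,\mathbb E\frac{P_X(C_{U(X)})-P_{X'}(C_{U(X)})}{\pi(C_{U(X)})}\le\frac{2\sqrt2\,\varepsilon}{\min_l\pi(C_l)}.\qquad∎$$

**Proof of Corollary 2.** Put $\delta=\varepsilon^4/400$, $S=\{p\ge\delta\}$ and $\kappa=\mathbb E_\mu[p\mathbf 1_S]\le1$. Apply Theorem 5 with $\nu=p\mathbf 1_S\mu/\kappa$, $L=\log(1/\delta)$ and accuracy $\sqrt\delta$. If $S$ is empty, use a single leaf and take $G_f=0$ below.

Let $\|f\|_{\mathcal H}\le1$, and let $(\mathbf Ku)(x)=\mathbb E_{y\sim\mu}K(x,y)u(y)=p(x)P_xu$. Unmarked norms are in $L^2(\mu)$. In an orthonormal eigenbasis of $\mathbf K$ with eigenvalues $\lambda_j$, the coefficients $a_j$ of $f$ satisfy $\sum_ja_j^2/\lambda_j\le1$. Splitting the spectrum at $\varepsilon^2/4$ gives $f=\mathbf Ku+f_0$ on the data, with $\|u\|\le2/\varepsilon$ and $\|f_0\|\le\varepsilon/2$.

On each leaf, let $G_f$ be the $\nu$-average of $P_xu$. Since $|\mathbf Ku|\le\sqrt p\,\|u\|$, we have $|G_f|\le\|u\|/\sqrt\delta\le40\varepsilon^{-3}$. Outside $S$, both $|\mathbf Ku|$ and $p|G_f|$ are at most $\sqrt\delta\|u\|$. Also $\mathbb E_\nu P_X(u^2)\le\|u\|^2/\kappa$, so (9) gives
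$$\mathbb E_\mu\big[\mathbf 1_S|\mathbf Ku-pG_f|\big]\le\kappa\,\mathbb E|P_Xu-P_{X'}u|\le3\sqrt\delta\,\|u\|.$$
Altogether, $\mathbb E_\mu|f-pG_f|\le\varepsilon/2+5\sqrt\delta\,\|u\|\le\varepsilon$. ∎
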